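# How Much of a Repair Policy Can Be Respected? Bounds on Partially Founded Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Active integrity constraints specify which update actions may be used to restore the consistency of a database. Caroprese and Truszczyński observed that there may be no repair in which every action is founded, and that one must then fall back on repairs chosen without regard to the policy. We ask how much of the policy a better fallback could save. We work with propositional sets of constraints that are *saturated*: every constraint offers an action, and every implied constraint is subsumed by a listed one. Denial constraints with deletion actions are the basic example. Let $c_k$ be the fraction of the actions of a repair that can always be made founded when bodies have at most $k$ literals. We construct examples showing that $c_k\le 2^{1-k}$, and we prove that $c_k\ge(3k)^{-3k}$, whatever the size of the database. Previously known results on digraphs give $c_2=1/2$. We also show that, for each $k\ge2$, the constant $c_k$ is an exact hardness threshold. For every $s$ with $c_k<s\le1$, it is NP-hard to distinguish instances that have a justified repair from instances in which every weak repair has less than a fraction $s$ of its actions founded. The exact value of $c_k$ for $k\ge3$ remains open.

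## 1 Introduction

A database that violates its integrity constraints can usually be repaired in many ways. An *active integrity constraint* (Caroprese et al. 2006) names the update actions that its author wants to be used when it is violated. An action in a repair is *founded* if it is named by a constraint that would be violated without it. Caroprese and Truszczyński (2011) developed a hierarchy of semantics around this notion, ranging from justified repairs through founded repairs to arbitrary ones.

The policy expressed by a set of constraints cannot always be followed. Let us consider the database $\{a,b,c\}$ and the constraints
$$a,b\supset -b\qquad\qquad b,c\supset -c\qquad\qquad c,a\supset -a.$$
Every repair keeps exactly one atom. If it keeps $a$, then the deletion of $b$ is founded and the deletion of $c$ is not. The other two cases are symmetric, so there is no founded repair. For such situations, Caroprese and Truszczyński (2011, Section 8) propose trying weaker and weaker semantics. The last resort is an arbitrary repair, and they note that this step is unsatisfactory because it disregards the policy.

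Foundedness is defined for each action separately, which suggests an improvement: choose a repair in which as large a fraction of the actions as possible is founded. In the example, that fraction is one half. This paper determines limits on how far such an improvement can go.

Some assumption is necessary, since a policy may say nothing about a constraint that is only implied (Example 1). We therefore consider *saturated* sets of constraints, a class that contains all sets of denial constraints with nonempty heads. We write $c_k$ for the fraction of founded actions that can be guaranteed for saturated sets with at most $k$ literals in each body.

For $k=2$, a known argument about digraphs gives $c_2=1/2$. One might expect $c_k=1/k$ in general, because a violated constraint can be fixed in at most $k$ ways and at least one of them is approved. Our main construction shows that this is wrong for every $k\ge3$, by a factor exponential in $k$. We prove three results.

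1. **Almost all of a policy may have to be ignored.** We have $c_k\le2^{1-k}$. The bound holds already for denial constraints with one action each, and even if the minimality of change is given up (Theorem 2).
2. **A fraction that depends only on $k$ can always be saved.** For saturated sets, $c_k\ge(3k)^{-3k}$ (Theorem 3). The saved actions are free of circular support: once the other actions have been executed, they form a justified repair.
3. **The hardness of finding justified repairs extends exactly down to $c_k$.** Deciding whether a justified repair exists is NP-complete for normal constraints (Caroprese and Truszczyński 2011, Theorem 7). For $k\ge2$ and $c_k<s\le1$, it stays NP-hard even if, in the negative instances, no weak repair has a fraction $s$ of its actions founded. For $s\le c_k$ there are no such saturated instances (Theorem 4).

For $k\ge3$ the first two bounds do not meet, and the second is an existence result that does not come with a polynomial-time algorithm.

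Section 2 discusses earlier work and Section 3 recalls the definitions. Section 4 introduces $c_k$ and restates it in combinatorial terms. Sections 5, 6 and 7 prove the three results. Section 8 transfers them to related formalisms, and Section 9 lists open problems.

## 2 Related Work

The non-existence of preferred repairs has mostly been addressed by restricting the policy or by changing the semantics. Marek and Truszczyński (1998) showed that safe and stratified revision programs give every database a unique justified revision. Bienvenu and Bourgaux (2023) related founded and justified repairs to the optimal repairs of databases with acyclic priorities. They also studied sets of active integrity constraints that are closed under resolution, and our notion of saturation is a variant of that condition. Cruz-Filipe (2016) introduced grounded repairs. In these works a repair either respects a policy or does not. We are not aware of earlier bounds on the fraction of a repair that can be founded.

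The closest quantitative results concern digraphs. Harutyunyan et al. (2017, Lemma 2.2) proved that every digraph has an independent set that, together with its out-neighbours, contains half of the vertices; see also Spiro (2024, Lemma 4.2). Ai et al. (2024) give the slightly stronger form that corresponds to $c_2\ge1/2$. Regular tournaments show that one half is optimal. Thus the value of $c_2$ is not new. Theorems 2 and 3 address the corresponding question for directed hypergraphs, for which we know of no earlier bounds. Caro and Hansberg (2019) study domination in oriented hypergraphs, but without an independence requirement.

The directed hypergraphs we use are the argumentation frameworks with collective attacks of Nielsen and Parsons (2007). Their connection with database repairs is well established (Bienvenu and Bourgaux 2020; Mahmood et al. 2026).

Our proofs borrow several ideas. The construction in Section 5 uses the graph of nearly antipodal points of a cube. That graph has only small independent sets (Kleitman 1966; Frankl and Rödl 1987), although each coordinate defines a set of half of the points that meets almost all edges. This contrast is familiar from work on vertex cover, for instance by Bansal and Khot (2009). In Section 6 we forbid small sets that extend too easily to forbidden ones, as is done in the container method (Balogh et al. 2015; Saxton and Thomason 2015), and we use the standard technique of sprinkling. The reduction in Section 7 contains the consistency graph of Feige et al. (1996).

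## 3 Active Integrity Constraints and Repairs: Basic Concepts

We follow the terminology of Caroprese and Truszczyński (2011).

**Databases and update actions.** A *database* is a subset $\mathcal I$ of a finite set $At$ of atoms. The *update actions* $+a$ and $-a$ insert and delete the atom $a$. We put $\mathit{lit}(+a)=a$ and $\mathit{lit}(-a)=\mathit{not}\ a$, and we write $L^D$ for the dual of a literal $L$. The result of applying a consistent set $\mathcal E$ of actions to $\mathcal I$ is $\mathcal I\circ\mathcal E$.

**Constraints.** An *active integrity constraint* $r$ has the form
$$L_1,\dots,L_m\supset\alpha_1|\dots|\alpha_h,$$
where each $\mathit{lit}(\alpha_j)^D$ is among the $L_i$. The literals form the *body* of $r$ and the actions form its *head*. The body literals other than the $\mathit{lit}(\alpha_j)^D$ form the set $\mathit{nup}(r)$. A database satisfies $r$ if it falsifies some body literal.

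A constraint is *normal* if its head has at most one action, and it is a *denial* constraint if its body consists of atoms. The *width* of a set $\eta$ of constraints is the largest size of a body. All heads in this paper are nonempty. The *normalization* $\eta^n$ replaces each constraint by one normal constraint for each of its actions, keeping the body.

**Repairs and founded actions.** A *weak repair* for $\langle\mathcal I,\eta\rangle$ is a set $\mathcal E$ of actions, each of which changes $\mathcal I$, such that $\mathcal I\circ\mathcal E\models\eta$. A *repair* is an inclusion-minimal weak repair. An action $\alpha\in\mathcal E$ is *founded* if it occurs in the head of some $r\in\eta$ such that $\mathcal I\circ\mathcal E$ satisfies all body literals of $r$ other than $\mathit{lit}(\alpha)^D$. A repair is *founded* if all its actions are.

**Justified repairs.** A set $\mathcal U$ of actions is *closed* under $\eta$ if it meets the head of every $r\in\eta$ with $\mathit{nup}(r)\subseteq\mathit{lit}(\mathcal U)$. Let $\mathit{ne}(\mathcal I,\mathcal R)$ consist of the actions $\alpha$ such that $\mathit{lit}(\alpha)$ holds in both $\mathcal I$ and $\mathcal R$. A repair $\mathcal E$ with result $\mathcal R$ is *justified* if $\mathcal E\cup\mathit{ne}(\mathcal I,\mathcal R)$ is minimal among the closed sets containing $\mathit{ne}(\mathcal I,\mathcal R)$.

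Justified repairs for $\langle\mathcal I,\eta^n\rangle$ are justified repairs for $\langle\mathcal I,\eta\rangle$, and justified repairs are founded (Caroprese and Truszczyński 2011, Theorem 5 and Corollary 2).

## 4 Partially Founded Repairs

**Definition 1 (Score and value).** The *score* of a weak repair is the fraction of its actions that are founded. An empty weak repair has score 1. If $\eta$ is satisfiable, $\mathit{val}(\mathcal I,\eta)$ is the largest score of a weak repair for $\langle\mathcal I,\eta\rangle$. □

Without further assumptions the value can be zero for a trivial reason.

**Example 1.** Let $\mathcal I=\{b\}$, and let $\eta$ consist of $\mathit{not}\ b\supset+b$ and $\mathit{not}\ a,b\supset-b$. Over the atoms $a$ and $b$, the only weak repair is $\{+a\}$, and its score is 0. The two constraints imply that $a$ must be present, but this consequence is not listed and has no action attached to it. □

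**Definition 2 (Saturated sets and the constant $c_k$).** A set $\eta$ of constraints is *saturated* if all its heads are nonempty and every consistent set of literals that holds in no model of $\eta$ contains the body of a member of $\eta$. We define
$$c_k=\inf\{\mathit{val}(\mathcal I,\eta)\mid \mathcal I\text{ is a database and }\eta\text{ is saturated and of width at most }k\},$$
where the finite set of atoms is arbitrary. □

A saturated set is satisfiable, since otherwise one of its members would have an empty body and hence an empty head. Every set of denial constraints with nonempty heads is saturated. Indeed, if a consistent set $X$ of literals contains no body, then the atoms occurring positively in $X$ form a model in which $X$ holds.

**Attack systems.** An *attack system* $H$ consists of a finite set $V$ of vertices and a set of *rules* $\tau\to v$, where $v\in V$ and $\tau\subseteq V\setminus\{v\}$. We call $\tau$ a *tail* of $v$. The system has *rank at most $k$* if all tails have at most $k-1$ elements.

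A set $S\subseteq V$ *attacks* $v$ if it contains a tail of $v$. We write $S^+$ for the set of vertices attacked by $S$, and call $S$ *conflict-free* if $S\cap S^+=\emptyset$. Finally,
$$\mathit{val}(H)=\max\left\{\frac{|S^+|}{|V\setminus S|}\ \middle|\ S\text{ is conflict-free}\right\},$$
where $0/0=1$. Enlarging a conflict-free set cannot lower the ratio, so the maximum is attained at a maximal conflict-free set.

An instance $\langle\mathcal I,\eta\rangle$ determines an attack system $H(\mathcal I,\eta)$ on $At$. For each $r\in\eta$ violated by $\mathcal I$, and each $\alpha$ in the head of $r$, it has a rule $\tau\to v$. Here $v$ is the atom of $\alpha$, and $\tau$ consists of the other atoms of the body of $r$. For $S\subseteq At$, let $\mathcal E_S$ be the set of actions that change in $\mathcal I$ exactly the atoms outside $S$.

**Lemma 1.** *Let $\eta$ be saturated and let $S$ be a maximal conflict-free set of $H(\mathcal I,\eta)$. Let $\mathcal F\subseteq\mathcal E_S$ consist of the actions on the atoms of $S^+$. Then*

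1. *$\mathcal E_S$ is a repair for $\langle\mathcal I,\eta\rangle$, and the actions in $\mathcal F$ are founded;*
2. *$\mathcal F$ is a justified repair for $\langle\mathcal I\circ(\mathcal E_S\setminus\mathcal F),\eta^n\rangle$.*

**Proof:** (1) The set of atoms on which a model of $\eta$ agrees with $\mathcal I$ is conflict-free, since otherwise the model would violate a constraint violated by $\mathcal I$.

Since heads are nonempty and $S$ is conflict-free, the literals on $S$ that are true in $\mathcal I$ include no body. By saturation, they hold in some model $\mathcal R$. By the maximality of $S$, this model agrees with $\mathcal I$ exactly on $S$, and no model agrees with $\mathcal I$ on a larger set. Thus $\mathcal R=\mathcal I\circ\mathcal E_S$, and $\mathcal E_S$ is a repair.

Each $\alpha\in\mathcal F$ is in the head of a constraint $r_\alpha$ whose body literals other than $\mathit{lit}(\alpha)^D$ are true in $\mathcal I$ and have their atoms in $S$. These literals are true in $\mathcal R$, so $\alpha$ is founded.

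(2) Let $\mathcal J=\mathcal I\circ(\mathcal E_S\setminus\mathcal F)$. By the minimality of $\mathcal E_S$, the set $\mathcal F$ is a repair for $\langle\mathcal J,\eta^n\rangle$. The set $\mathcal F\cup\mathit{ne}(\mathcal J,\mathcal R)$ consists of all actions whose literals hold in $\mathcal R$. It is closed under $\eta^n$ because $\mathcal R$ is a model. Every closed set containing $\mathit{ne}(\mathcal J,\mathcal R)$ contains each $\alpha\in\mathcal F$, because of the normal constraint with head $\alpha$ obtained from $r_\alpha$. This proves minimality. □

Conversely, for an attack system $H$ on $V$, let $\eta_H$ contain the normal denial constraint
$$u_1,\dots,u_j,v\supset-v$$
for each rule $\{u_1,\dots,u_j\}\to v$. We take both $At$ and the database to be $V$. Then $H(V,\eta_H)=H$. The weak repairs for $\langle V,\eta_H\rangle$ are the sets $\mathcal E_S$ with $S$ conflict-free, and $-v\in\mathcal E_S$ is founded exactly when $v\in S^+$. Hence
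$$\mathit{val}(V,\eta_H)=\mathit{val}(H).\tag{1}$$

**Theorem 1.** *The constant $c_k$ is the infimum of $\mathit{val}(H)$ over attack systems of rank at most $k$. Moreover, if $\eta$ is saturated and of width at most $k$, then every database $\mathcal I$ has a repair $\mathcal E$ with a subset $\mathcal F$ of founded actions such that $|\mathcal F|\ge c_k|\mathcal E|$ and $\mathcal F$ is a justified repair for $\langle\mathcal I\circ(\mathcal E\setminus\mathcal F),\eta^n\rangle$.*

**Proof:** By (1), $c_k$ is at most the infimum. The opposite inequality and the second assertion follow from Lemma 1, applied to a maximal conflict-free set that attains $\mathit{val}(H(\mathcal I,\eta))$. □

Thus $c_k$ is the same whether or not we insist on the minimality of change, and whether we count founded actions or only those that are justified in the above sense.

For completeness, we recall the known argument for binary constraints (Harutyunyan et al. 2017; Ai et al. 2024).

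**Proposition 1.** *For saturated sets of width at most 2, a repair of score at least $1/2$ exists and can be found in polynomial time.*

**Proof:** In $H(\mathcal I,\eta)$, first discard the vertices that have an empty tail, since every set attacks them. The rules on the remaining vertices form a digraph. While vertices remain, choose one whose out-degree in the remaining digraph is at least its in-degree, add it to $S$, and remove it together with its neighbours. In each round, the chosen vertex attacks at least half of the removed neighbours. The resulting set $S$ is maximal conflict-free, and Lemma 1 applies. □

## 5 Policies That Must Be Almost Entirely Ignored

An attack system on $n\ge1$ vertices is *$(c,\varepsilon)$-thin* if every conflict-free set $S$ satisfies
$$|S|\le\varepsilon n\qquad\text{and}\qquad|S^+|\le(c+\varepsilon)n.$$
For $\varepsilon<1$, the value of such a system is at most $(c+\varepsilon)/(1-\varepsilon)$.

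**Example 2.** The natural generalization of a tournament has one rule on each $k$-element set of vertices, with the attacked vertex chosen at random. Conflict-free sets have at most $k-1$ elements. The number of vertices attacked by a given set of size $k-1$ is binomial with parameters $n-k+1$ and $1/k$. By the Chernoff bound and a union bound, for large $n$ some outcome is $(1/k,\varepsilon)$-thin. Hence $c_k\le1/k$. □

To go below $1/k$, we single out certain pairs of vertices, called *keys*. Every large set will contain a key, but a conflict-free set will contain at most one. Every tail will contain a key, and a key will switch on copies of a system of lower rank on only a quarter of the vertices. In this way two additional vertices per rule divide the value by four.

We use the following theorem of Kleitman (1966). *If $2t<m$ and any two members of $X\subseteq\{0,1\}^m$ differ in at most $2t$ coordinates, then $|X|\le\sum_{i\le t}\binom mi$.*

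**Theorem 2.** *For every $k\ge1$ and $\varepsilon>0$ there is a $(2^{1-k},\varepsilon)$-thin attack system of rank at most $k$. Consequently $c_k\le2^{1-k}$, and this bound is approached by sets of normal denial constraints.*

**Proof:** For $k=1$, take one vertex $v$ and the rule $\emptyset\to v$. For $k=2$, take the vertex set $\mathbb Z_{2m+1}$, with $m$ large, and the rules $\{g\}\to g+i$ for $1\le i\le m$. A conflict-free set has at most one vertex and attacks at most $m$.

We now pass from $k$ to $k+2$. Let $c=2^{1-k}$, assume $\varepsilon<1$, and put $\delta=\varepsilon/2$.

*Step 1: keys.* Call $x,y\in\{0,1\}^m$ *opposite* if they agree in at most $\delta m$ coordinates. We choose $m\ge1/\delta$ so large that every subset of $\{0,1\}^m$ without an opposite pair has at most $\delta2^m$ elements. This is possible by Kleitman's theorem with $t=\lceil(1-\delta)m/2\rceil$ and the law of large numbers.

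Having fixed $m$, let $H_0$ be a $(c,\delta2^{-m})$-thin system of rank at most $k$ on a set $Z$. If $k=1$, we take the one-vertex system above. Put
$$Y=\{0,1\}^m\times Z,\qquad A_i=\{(x,z)\in Y\mid x_i=1\}\quad(1\le i\le m).$$
A *key* is a pair $\{(x,z),(y,z)\}$ with $x$ and $y$ opposite. Keys have two properties.

* **(K1)** A subset of $Y$ containing no key has at most $\delta|Y|$ elements. This follows from the choice of $m$, applied to each $z$ separately.
* **(K2)** A key is disjoint from $A_i$ for at most $\delta m$ indices $i$, because disjointness means $x_i=y_i=0$.

*Step 2: systems that exclude most keys.* For $1\le i\le m$, let $H_i$ be the system on $Y$ with the following rules:

* (a) a copy of $H_0$ on $\{x\}\times Z$, for each $x$ with $x_i=1$;
* (b) if $k\ge2$, the rule $\{a\}\to b$ for each key $\{a,b\}$ with $a\in A_i$.

This system has rank at most $k$. We claim that every conflict-free set $T$ of $H_i$ has the following property:
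$$T\text{ contains no key that meets }A_i,\text{ and }T\text{ attacks at most }(c/2+\delta)|Y|\text{ vertices in }H_i.\tag{2}$$

If $k=1$, the first assertion holds because $T\cap A_i=\emptyset$. If $k\ge2$, it follows from (b).

For the second assertion, note that $|A_i|=|Y|/2$ and apply the thinness of $H_0$ to each copy. The rules (a) attack at most $(c+\delta)|Y|/2$ vertices, and $|T\cap A_i|\le\delta2^{-m}|Y|/2$. A vertex belongs to at most $2^m$ keys, so the rules (b) attack at most $\delta|Y|/2$ vertices. Adding the two bounds proves (2).

*Step 3: the system $H$.* Let $V$ be the disjoint union of copies $Y_g$ of $Y$, for $g\in\mathbb Z_{2m+1}$. We call them *blocks*. Keys and the sets $A_i$ are understood within each block. For each $g$ and each key $p\subseteq Y_g$, the system $H$ has the following rules:

* **(R1)** $p\to v$, for each $v\in Y_g\setminus p$;
* **(R2)** $p\cup\tau\to v$, for each $i\in\{1,\dots,m\}$ and each rule $\tau\to v$ of the copy of $H_i$ on $Y_{g+i}$;
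* **(R3)** $p\to v$, for each $i\in\{1,\dots,m\}$ with $p\cap A_i=\emptyset$ and each $v\in Y_{g-i}$.

The rank of $H$ is at most $k+2$.

*Step 4: a conflict-free set $S$ of $H$ contains at most one key.* By (R1), it cannot contain two keys from one block. Any two different blocks can be written as $Y_g$ and $Y_{g+i}$ with $1\le i\le m$. Suppose that $S$ contains keys $p\subseteq Y_g$ and $q\subseteq Y_{g+i}$. By the rules (R2) for $p$, the set $S\cap Y_{g+i}$ is conflict-free in $H_i$. By (2), $q\cap A_i=\emptyset$. The rules (R3) for $q$ then attack all of $Y_g$, including the vertices of $p$. This is a contradiction.

*Step 5: counting.* By Step 4, (K1) applies to $S$ in all blocks but at most one. Therefore
$$|S|\le|Y|+2m\delta|Y|\le2\delta|V|.$$

If $S$ contains no key, it attacks nothing. Otherwise let $p\subseteq Y_g$ be its only key. Only the rules introduced for $p$ can have their tails in $S$. The rules (R1) attack at most $|Y|$ vertices. Each set $S\cap Y_{g+i}$ is conflict-free in $H_i$, so by (2) the rules (R2) attack at most $m(c/2+\delta)|Y|$ vertices. By (K2), the rules (R3) attack at most $\delta m|Y|$ vertices. Hence
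$$\frac{|S^+|}{|V|}\le\frac{1+m(c/2+2\delta)}{2m}\le\frac c4+2\delta.$$
Thus $H$ is $(c/4,\varepsilon)$-thin, which completes the induction. The last assertion of the theorem follows from (1) by letting $\varepsilon$ tend to 0. □

For instance, with bodies of eleven atoms there are instances in which every weak repair has less than one founded action in a thousand. This happens although the constraints are satisfiable and each of them names an action that fixes it.

## 6 A Guarantee Independent of the Database

Theorem 2 raises the question whether the value can be made arbitrarily small for a fixed width. We show that it cannot. The guarantee even holds for each vertex separately.

**Theorem 3.** *Let $k\ge2$ and let $H$ be an attack system of rank at most $k$ on $V$. There is a probability distribution on the conflict-free sets $S$ of $H$ such that, for every $v\in V$,*
$$\Pr[v\in S^+]\ \ge\ (3k)^{-3k}\,\Pr[v\notin S].$$
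*Consequently $c_k\ge(3k)^{-3k}$.*

A first attempt would be to sample vertices independently and to discard those attacked by the sample. The difficulty is that a tail responsible for discarding $v$ may itself be almost certain to lose a vertex. We therefore toss a coin for every small set of vertices, so that such tails can be switched off. The biases of the coins are chosen by a fixed point argument.

We use Harris's inequality (Harris 1960). *For finitely many independent coins, if each of the events $G_1,\dots,G_t$ is preserved by turning coins off, then $\Pr[G_1\cap\dots\cap G_t]\ge\prod_j\Pr[G_j]$.* We call such events *decreasing*.

Throughout this section,
$$N=13k^2,\qquad\theta=\tfrac12k^{-k},\qquad\mathcal C=\{X\subseteq V\mid 1\le|X|\le k\}.$$

**Coins and live sets.** Let $x\in[0,1]^{\mathcal C}$. We consider $N$ layers of copies of the vertices, $V\times\{0,\dots,N-1\}$, and identify $V$ with layer 0. A *placement* is a set of at most $k$ copies of pairwise different vertices. Its *base* is the set of those vertices.

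Every nonempty placement, with base $X$, receives its own independent coin, which is *on* with probability $x_X$. The coins of the placements contained in layer 0 are *real*. All other coins are *auxiliary*. We consider only outcomes of positive probability.

A placement is *live* if the coins of all its nonempty subsets are on. In particular, the empty set is live. A placement is an *attacker* of $u$ if its base is a tail of $u$.

**Completable sets and danger.** A set $\rho\subseteq V$ is *$u$-completable* if there is an attacker $P$ of $u$ such that $P\cap V\subseteq\rho$ and all auxiliary coins of subsets of $P$ are on. This depends only on the auxiliary coins. Supersets of $u$-completable sets are $u$-completable. If $\rho$ is live, the attacker $P$ is live as well. Let
$$a(\rho,u)=\Pr[\rho\text{ is }u\text{-completable}],\qquad g(\rho,u)=\Pr[\rho\text{ is a minimal }u\text{-completable set}].$$
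For $\sigma\subseteq V\setminus\{u\}$ with $|\sigma|\le k-1$, the *danger* of $\sigma$ to $u$ is
$$D(\sigma,u)=\sum_{\rho\subseteq\sigma}k^{-|\rho|}g(\rho,u).$$

We have $g(\rho,u)\le a(\sigma,u)$ for $\rho\subseteq\sigma$, and $a(\rho,u)\le\sum_{\rho'\subseteq\rho}g(\rho',u)$. Moreover, $\sum_{\pi\subseteq X}k^{-|\pi|}=(1+1/k)^{|X|}<3$ whenever $|X|\le k$. These facts give
$$k^{1-k}a(\sigma,u)\le D(\sigma,u)\le3a(\sigma,u)\tag{3}$$
and
$$\sum_{\rho\subseteq\sigma}k^{-|\rho|}a(\rho,u)\le\sum_{\rho'\subseteq\sigma}k^{-|\rho'|}g(\rho',u)\sum_{\pi\subseteq\sigma\setminus\rho'}k^{-|\pi|}\le3D(\sigma,u).\tag{4}$$

**The choice of the biases.** For $X\in\mathcal C$, let
$$e_X(x)=\max_{u\in X}D(X\setminus\{u\},u)-|X|\theta.$$
Dangers are polynomials in $x$, so $e_X$ is continuous. By Brouwer's theorem, the map of $[0,1]^{\mathcal C}$ to itself with coordinates $\min\{1,\max\{0,x_X-e_X(x)\}\}$ has a fixed point. From now on $x$ is such a point. Then
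$$x_X<1\ \Rightarrow\ e_X(x)\ge0,\qquad\qquad x_X>0\ \Rightarrow\ e_X(x)\le0.\tag{5}$$

We say that $\sigma\subseteq V$ *threatens* $u$ if $u\notin\sigma$, $|\sigma|\le k-1$ and $D(\sigma,u)\ge(|\sigma|+1)\theta$. This relation does not depend on the outcomes of the coins. We define
$$S=\{u\in V\mid\sigma\cup\{u\}\text{ is live for every live }\sigma\subseteq V\text{ that threatens }u\}.$$
The set $S$ depends only on the real coins.

**Lemma 2.** *The set $S$ is conflict-free.*

**Proof:** Suppose that some $X\in\mathcal C$ with $X\subseteq S$ is not live, and take a minimal one. Its own coin is off, so $x_X<1$. By (5), $X\setminus\{u\}$ threatens $u$ for some $u\in X$. Since $X\setminus\{u\}$ is live and $X$ is not, $u\notin S$, a contradiction. Thus every member of $\mathcal C$ contained in $S$ is live.

Let $\tau\to v$ be a rule and put $X=\tau\cup\{v\}$. We have $a(\tau,v)=1$, so (3) gives $D(\tau,v)\ge k^{1-k}>|X|\theta$. By (5), $x_X=0$. Hence $X$ is not live, and so $X\not\subseteq S$. □

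Let $\ell_v$ be the probability that some tail $\tau\subseteq V$ of $v$ is live. We compare both probabilities in Theorem 3 with $\ell_v$.

**Lemma 3.** *For every $v\in V$, $\ \ell_v\ge N^{1-k}\,\frac\theta3\,\Pr[v\notin S]$.*

**Proof:** Fix an outcome of the real coins for which $v\notin S$. Some live $\sigma\subseteq V$ threatens $v$, and $a(\sigma,v)\ge\theta/3$ by (3). Whenever $\sigma$ is $v$-completable, $v$ has a live attacker. Therefore
$$\Pr[v\text{ has a live attacker}]\ge\tfrac\theta3\Pr[v\notin S].$$

Now choose one copy of each vertex, uniformly and independently of everything else. For every such choice, the coins of the placements within the chosen copies are distributed as the real coins. So the chosen copies contain a live attacker of $v$ with probability $\ell_v$. On the other hand, given any outcome of the coins in which $v$ has a live attacker, that attacker is chosen with probability at least $N^{1-k}$. □

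It remains to show that a live tail has a fair chance of being contained in $S$. In the next two lemmas, we fix a set $\tau\subseteq V$ with $|\tau|\le k-1$ that is live with positive probability, and a vertex $u\in\tau$. We write $\Pr_\tau$ for probability conditioned on $\tau$ being live. This conditioning fixes the coins of the subsets of $\tau$ and leaves all other coins independent, with their original biases.

For $\rho\subseteq\tau\setminus\{u\}$, let $W_\rho$ be the event that $\rho$ is not $u$-completable, but some live $\sigma\subseteq V$ with $\sigma\cap\tau=\rho$ is $u$-completable.

**Lemma 4.** $\Pr_\tau[W_\rho]\le a(\rho,u)/(12k)$.

**Proof:** Let $B_j=(V\setminus\tau)\times\{j\}$ for $0\le j<N$, and let
$$K=(\rho\times\{0\})\cup(\tau\times\{1,\dots,N-1\}).$$
Let $G$ be the event that $K\cup B_0\cup\dots\cup B_{N-1}$ contains a live attacker of $u$. Let $G_j$ be the event that it contains one disjoint from $B_j$.

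Permuting the sets $B_0,\dots,B_{N-1}$, while fixing all copies of vertices of $\tau$, preserves bases and preserves the conditioning. So the events $G_j$ have the same probability under $\Pr_\tau$. An attacker meets at most $k-1$ of the sets $B_j$. Thus whenever $G$ occurs, at least $N-k+1$ of the events $G_j$ occur, and so $N\Pr_\tau[G_0]\ge(N-k+1)\Pr_\tau[G]$. Since $G_0\subseteq G$, it follows that
$$\Pr\nolimits_\tau[G\setminus G_0]\le\frac{k-1}{N-k+1}\Pr\nolimits_\tau[G_0]\le\frac1{12k}\Pr\nolimits_\tau[G_0].$$

Given that $\tau$ is live, $G_0$ occurs exactly when $\rho$ is $u$-completable. Hence $\Pr_\tau[G_0]=a(\rho,u)$. Finally, if a live $\sigma$ with $\sigma\cap\tau=\rho$ is $u$-completable, then the attacker witnessing this also witnesses $G$. Thus $W_\rho$ implies $G\setminus G_0$. □

Let $\mathit{Bad}(\tau,u)$ be the event that $u$ is threatened by a live set $\sigma\subseteq V$ with $\sigma\not\subseteq\tau$. The next lemma is the reason why the threshold for a threat grows with $|\sigma|$.

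**Lemma 5.** $\Pr_\tau[\mathit{Bad}(\tau,u)]\le1/2$.

**Proof:** As $\tau$ is live with positive probability, $x_X>0$ for every nonempty $X\subseteq\tau$. By (5),
$$D(\rho,u)\le(|\rho|+1)\theta\qquad\text{for all }\rho\subseteq\tau\setminus\{u\}.\tag{6}$$

For an outcome $\omega$ of the real coins in which $\tau$ is live, let $h_\rho(\omega)$ be the probability of $W_\rho$ over the auxiliary coins. Put
$$\Phi(\omega)=2\sum_{\rho\subseteq\tau\setminus\{u\}}k^{-|\rho|}h_\rho(\omega).$$

Suppose that $\mathit{Bad}(\tau,u)$ occurs in $\omega$, with witness $\sigma$. Since $|\sigma\cap\tau|<|\sigma|$ and $u\notin\sigma$, (6) gives
$$\theta\le D(\sigma,u)-D(\sigma\cap\tau,u)=\sum_{\rho\subseteq\sigma\cap\tau}k^{-|\rho|}\sum_{\emptyset\ne\pi\subseteq\sigma\setminus\tau}k^{-|\pi|}g(\rho\cup\pi,u).$$
Each set $\rho\cup\pi$ in this sum is live in $\omega$ and meets $\tau$ exactly in $\rho$. If it is a minimal $u$-completable set, then $\rho$ is not $u$-completable, and $W_\rho$ occurs. Hence $g(\rho\cup\pi,u)\le h_\rho(\omega)$. The weights $k^{-|\pi|}$ of the nonempty sets $\pi$ add up to less than 2. We conclude that $\Phi(\omega)\ge\theta$.

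By Lemma 4, (4) and (6), the expectation of $\Phi$ under $\Pr_\tau$ is at most
$$\frac2{12k}\sum_{\rho\subseteq\tau\setminus\{u\}}k^{-|\rho|}a(\rho,u)\le\frac1{2k}D(\tau\setminus\{u\},u)\le\frac\theta2.$$
The lemma follows from Markov's inequality. □

**Proof of Theorem 3:** Fix $v$ and list its tails as $\tau_1,\dots,\tau_t$. Let $L_i$ be the event that $\tau_i$ is live, and let $M_i$ be the event that no $\tau_j$ with $j<i$ is live. Let $Q_i$ be the event that $\mathit{Bad}(\tau_i,u)$ occurs for no $u\in\tau_i$. We omit the indices $i$ with $\Pr[L_i]=0$.

Suppose that $L_i$ and $Q_i$ occur, and let $u\in\tau_i$. Every live set $\sigma$ that threatens $u$ is contained in $\tau_i$, so $\sigma\cup\{u\}$ is live. Thus $\tau_i\subseteq S$, and $v\in S^+$.

Conditioned on $L_i$, the remaining real coins are independent. The event $M_i$ and the complements of the events $\mathit{Bad}(\tau_i,u)$ are decreasing in those coins. By Harris's inequality and Lemma 5,
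$$\Pr[M_i\cap Q_i\mid L_i]\ge2^{1-k}\Pr[M_i\mid L_i].$$
The events $L_i\cap M_i$ are disjoint, and their probabilities add up to $\ell_v$. Summing over $i$ and applying Lemma 3, we obtain
$$\Pr[v\in S^+]\ge2^{1-k}\ell_v\ge\frac{\Pr[v\notin S]}{6k^k(26k^2)^{k-1}}\ge(3k)^{-3k}\Pr[v\notin S].$$

By Lemma 2, $S$ is conflict-free. Summing over $v$ shows that $|S^+|-(3k)^{-3k}|V\setminus S|$ has nonnegative expectation. Hence $\mathit{val}(H)\ge(3k)^{-3k}$, and Theorem 1 gives the bound on $c_k$. □

## 7 Complexity and Computation

One could hope to do better than $c_k$ on instances that do have a justified repair. We show that no efficient method can, unless P = NP. The argument does not require knowing the value of $c_k$.

We use the following consequence of the PCP theorem and the parallel repetition theorem (Arora et al. 1998; Raz 1998). *For every $\delta>0$ there is a $q$ for which the following problem is NP-hard. Given $m\ge1$ conditions, each on two variables ranging over $\{1,\dots,q\}$, distinguish the case that some assignment satisfies all conditions from the case that every assignment satisfies at most $\delta m$ of them.*

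**Theorem 4.** *Fix $k\ge2$ and $s$ with $c_k<s\le1$. Given a database $\mathcal I$ and a saturated set $\eta$ of normal denial constraints of width at most $k$, it is NP-hard to distinguish between the following cases:*

1. *$\langle\mathcal I,\eta\rangle$ has a justified repair;*
2. *every weak repair for $\langle\mathcal I,\eta\rangle$ has score less than $s$.*

*For $s\le c_k$, case 2 does not occur for any saturated set of width at most $k$.*

**Proof:** The last assertion holds by the definition of $c_k$.

By Theorem 1, there is an attack system $H_0$ of rank at most $k$ with $s_0=\mathit{val}(H_0)<s$. Let it have $n_0$ vertices. Since $s_0<1$, every conflict-free set of $H_0$ omits at least one vertex. Put $\delta=(s-s_0)/(3n_0)$, take the corresponding $q$, and let $L=\lceil3q^2/(s-s_0)\rceil$. None of these objects depends on the input.

Given conditions $C_1,\dots,C_m$, we build an attack system $H$ on a set $V$ as follows.

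* There is a *choice vertex* $(j,\gamma)$ for each $j$ and each assignment $\gamma$ to the two variables of $C_j$ that satisfies $C_j$. Two choice vertices attack each other if they give different values to some variable.
* For each $j$ there are $L$ disjoint copies of $H_0$. Every choice vertex $(j,\gamma)$ attacks every vertex of these $L$ copies.

The new rules have one-element tails, so $H$ has rank at most $k$. The reduction outputs $\langle V,\eta_H\rangle$ and runs in polynomial time.

Suppose that an assignment satisfies all conditions. Let $S$ consist of the $m$ choice vertices that agree with it. Then $S$ is conflict-free and $S^+=V\setminus S$, so $S$ is maximal. By Lemma 1, with $\mathcal F=\mathcal E_S$, the set $\mathcal E_S$ is a justified repair.

Now suppose that every assignment satisfies at most $\delta m$ conditions, and let $S$ be conflict-free. Let $d$ be the number of vertices in the copies of $H_0$ that lie outside $S$. Then $d\ge mL$. The choice vertices in $S$ agree with a single assignment, so they involve at most $\delta m$ indices $j$.

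The set $S^+$ therefore consists of at most $q^2m$ choice vertices, at most $\delta mLn_0$ other vertices attacked by choice vertices, and at most $s_0d$ vertices attacked within the copies of $H_0$. Hence
$$|S^+|\le\Big(\frac{q^2}L+\delta n_0+s_0\Big)d<sd\le s\,|V\setminus S|.$$
By (1), case 2 holds. □

Justified repairs have score 1, and the score of a given weak repair can be computed in polynomial time. Theorems 2 and 4 thus have the following consequence.

**Corollary 1.** *Let $k\ge2$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds a weak repair of score at least $2^{1-k}+\varepsilon$ for all instances with normal denial constraints of width at most $k$ that have a justified repair.*

For $k=2$ the corollary is tight, by Proposition 1.

## 8 Implications for Related Formalisms

**Other semantics.** Theorem 2 concerns all weak repairs. It therefore applies to every semantics that enforces the constraints, and in particular to any refinement of the last step of the fallback procedure. On our instances, such a semantics either returns nothing or returns a set of actions of which at most a fraction $2^{1-k}+\varepsilon$ is founded.

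**Shifting.** The examples start from the full database and use only deletions, but this is not essential. The shifting transformation studied by Caroprese and Truszczyński (2011, Section 13) exchanges presence and absence for a chosen set of atoms, in both the database and the constraints. The definitions of a weak repair, a founded action and a saturated set are symmetric under this exchange. Actions on atoms that occur in no constraint are never founded. Hence, for given $k$ and $\varepsilon>0$, *every* database over sufficiently many atoms has a saturated normal policy of width at most $k$ and value at most $2^{1-k}+\varepsilon$.

**Revision programs.** Proper revision programs correspond to sets of active integrity constraints in a way that preserves weak, founded and justified repairs (Caroprese and Truszczyński 2011, Theorem 14). Under this correspondence the two definitions of foundedness agree for each individual action. Our results therefore hold for the revision programs that correspond to saturated sets. The examples need only rules of the form
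$$\mathbf{out}(v)\leftarrow\mathbf{in}(u_1),\dots,\mathbf{in}(u_j),\qquad j\le k-1.$$

**Collective attacks.** In argumentation, $S\cup S^+$ is called the *range* of $S$. By Theorem 3, every attack system of rank at most $k$ on $n$ vertices has a conflict-free set whose range has at least $(3k)^{-3k}n$ elements. By Theorem 2, this constant cannot be replaced by one larger than $2^{1-k}$.

## 9 Conclusion

We measured how much of a repair policy can be kept when founded repairs do not exist. For saturated sets of width at most $k$, where $k\ge2$, the answer is a constant $c_k$ with
$$(3k)^{-3k}\le c_k\le2^{1-k}.$$
Thus the fallback to arbitrary repairs can always be replaced by one with a positive guarantee, but the guarantee necessarily decays at least exponentially with the width. The same constant is the exact threshold to which the NP-hardness of the existence of justified repairs extends.

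Two problems remain open. The first is the value of $c_k$. The bound $2^{1-k}$ is exact for $k\le2$. We do not know whether $c_3=1/4$, or whether $c_k\ge2^{-O(k)}$.

The second is algorithmic. The proof of Theorem 3 uses Brouwer's theorem and gives no efficient procedure. For fixed $k\ge3$, we do not know whether a repair whose score is at least a positive constant can be found in polynomial time for all saturated sets of width at most $k$.
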